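\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\pf}[1]{\medskip\noindent{\bf #1:}\ }
\newcommand{\QED}{\hfill Q.E.D.\medskip}

\begin{document}

\title{\bf A Paradox for Admission Control of Product-Form Queueing Networks in Heavy Traffic, and a Gradient Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that rejecting jobs can destabilize a stable product-form queueing network. Our example has three stations, one route and one Poisson input, and its loads are slightly below one. Arrivals are rejected with a small probability whenever the entry station has the longest queue. The network then becomes transient under every class-blind discipline in the sense of Kelly, including FIFO, LIFO and processor sharing. We also characterize the rules that cause this, among those that reject with small probability and are Lipschitz functions of the ratios of queue lengths. Under FIFO or processor sharing, such a rule is safe in all near-critical Kelly networks that contain it if and only if the rejected workload is a gradient field.
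\end{abstract}

\section{Introduction}

Admission control is a basic means of protecting a service, manufacturing or communication system from congestion. It rests on the belief that a network which can carry all the offered jobs can also carry a part of them.

This belief fails when job classes have priorities. Dumas (1997) found non-monotone stability conditions, and Ye (2006) gave priority networks that become transient when an arrival rate is lowered. Ye named the product-form networks as a case in which the usual intuition holds, and asked how the paradox could be detected and remedied. Product-form networks (Baskett et al.\ 1975, Kelly 1979) are indeed monotone in their arrival rates. An actual controller, however, reacts to the queues.

We show that such feedback produces the paradox in product-form networks, with no differentiated service at all. One example works for every class-blind discipline, and the rejection probability can be arbitrarily small, with the loads correspondingly close to one. We then answer the question of detection and remedy in this regime, for rules that are Lipschitz functions of the ratios of queue lengths. If the rejected workload is a gradient field, the rule preserves stability in every network under first-in-first-out (FIFO) or processor sharing (PS). If it is not, then some network is destabilized under every class-blind discipline.

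The closest earlier results are those of Andrews (2004, 2009). He showed that an adversary who times the packets of fixed, rate-limited sessions can destabilize a FIFO network, even at arbitrarily low load. Our examples need high load. On the other hand they have Poisson input, a stationary rule and almost no rejections, and they do not depend on the discipline. Andrews and Slivkins (2006) found oscillations under TCP-like flow control, and Bramson (2021) proved that last-in-first-out (LIFO) networks can be unstable with renewal input. On the positive side, rules derived from a potential in the numbers of jobs of each \emph{type} preserve the product form (Kelly 1979, Comte and Moyal 2025). Our rules depend on the numbers at each \emph{station}, and in general they do not preserve it.

Section 2 gives the model and the results. Section 3 reduces them to a deterministic workload model and contains the proofs. Section 4 concludes.

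\section{Counter-examples and Main Results}

The network has $J$ single-server stations and a finite list of routes. A route $r=(r_1,r_2,\dots)$ is a finite sequence of stations. Repetitions are allowed, and $j^a$ denotes $a$ consecutive visits to station $j$. The vector $w_r$ counts the visits of route $r$ to each station. Jobs are offered on route $r$ by a Poisson process of rate $\alpha_r>0$. Each visit to station $j$ needs an exponential service time of rate $\mu_j$. All these inputs are independent. A \emph{class} $k$ is a route $r$ together with a stage on it, and we put $\lambda_k=\alpha_r$. We write $e$ for the vector of ones, $e^j$ for a unit vector, $|\cdot|$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm.

Each station uses a \emph{class-blind discipline}, as in Kelly (1979, Section 3.1). Its jobs occupy positions $1,\dots,n$, and position $l$ receives a fraction $\gamma_j(l,n)$ of the service. A job that joins $n-1$ others is inserted at position $l$ with probability $\nu_j(l,n)$. Here $\gamma_j(\cdot,n)$ and $\nu_j(\cdot,n)$ are arbitrary probability vectors. FIFO, PS, and preemptive and nonpreemptive LIFO are examples.

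The state $X(t)$ lists the classes in all positions, and $N_j(t)$ is the number of jobs at station $j$. Without admission control,
\begin{equation}\label{pi}
\pi(X)=\prod_j\ \prod_{\text{jobs at }j}\frac{\lambda_{\text{class of the job}}}{\mu_j}
\end{equation}
is an invariant measure. Indeed, the flux into $X$ by insertions at position $l$ of station $j$ is $\pi(X)\mu_j\nu_j(l,N_j)$, and the flux by exits from the network is $\pi(X)\sum_r\alpha_r$. These add up to the flux out of $X$.

We work near critical load. All our networks are \emph{balanced}, meaning that
\[
\sum_r\alpha_rw_r=e,\qquad \mu_j=1+\delta s_j,
\]
where the $s_j$ are positive and $0<\delta<1$. The offered loads $\rho_j=1/(1+\delta s_j)$ are less than one. Hence (\ref{pi}) is summable, and the uncontrolled network is irreducible and positive recurrent. It remains stable if any arrival rates are lowered.

An \emph{admission rule} is a family of Borel functions $p_r:\R_+^J\to[0,1]$ with $p_r(cx)=p_r(x)$ for $c>0$. A job offered on route $r$ is rejected with probability $\delta p_r(N)$, and it does not return. Work is thus rejected at rate $\delta u(N)$, where
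\begin{equation}\label{u}
u(x)=\sum_r\alpha_rp_r(x)w_r .
\end{equation}
The controlled chain is still irreducible. Let $\bar Q$ be its stationary mean total queue length, with $\bar Q=\infty$ if there is no stationary distribution. ``Under FIFO or PS'' means that all stations use FIFO or all use PS.

Our first example is the \emph{three-station line}. It has the single route
\begin{equation}\label{route}
1^a\,2^a\,3^a\,2^a\,3^a\,1^a\,3^a\,1^a\,2^a
\end{equation}
with arrival rate $1/(3a)$. Under PS or preemptive LIFO this is a re-entrant line with nine Erlang operations. An arrival is rejected with probability $\delta$ if $N_1\ge\max(N_2,N_3)$, and is admitted otherwise.

\begin{thm}\label{T1}
(1) There are $a$, $s$ and $\delta_0>0$ such that the three-station line is transient for every $\delta<\delta_0$ and every choice of class-blind disciplines. With positive probability $\liminf_{t\to\infty}|N(t)|/t>0$.

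\noindent(2) Fix a balanced network with two stations, a vector $s$ and an admission rule. Under FIFO or PS it is positive recurrent, with $\bar Q<\infty$, for all small $\delta$.
\end{thm}

We next ask which rules can be used without knowledge of the other traffic. A \emph{controller} consists of $d$ stations, some routes through them with $\sum_r\alpha_rw_r<e$, and an admission rule $(p_r)$ on $\R_+^d$ that is Lipschitz on the unit simplex. Its rejected workload $u:\R_+^d\to[0,1]^d$ is given by (\ref{u}). A \emph{host} is a balanced network obtained from the controller by adding stations and uncontrolled routes.

\begin{thm}\label{T2}
Fix a controller.

\noindent(1) Suppose $u$ is a gradient field on $(0,\infty)^d$. Then for every host and every $s$, the network under FIFO or PS is positive recurrent, with $\bar Q<\infty$, for all small $\delta$.

\noindent(2) Suppose $u$ is not a gradient field. Then there are a host and $\delta_0>0$ such that, with $s=e$, the network is transient for every $\delta<\delta_0$ and every choice of class-blind disciplines. With positive probability $\liminf_{t\to\infty}|N(t)|/t>0$.
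\end{thm}

For instance, let two stations each have a one-visit route, with equal rates. The rule $p_j(x)=x_j/\sqrt{x_1^2+x_2^2}$ falls under (1), because it is the gradient of $\|x\|$. The similar rule $p_j(x)=x_j/(x_1+x_2)$ falls under (2).

Here is the intuition. On a long time scale the queue lengths can move only in directions that make a nonpositive inner product with the spare capacity $s+u(N)$. If $u$ is a gradient, this gives a Lyapunov function. Otherwise, queues that travel around a cycle can come back larger.

In (\ref{route}) the three stations occupy the blocks $\{1,6,8\}$, $\{2,4,9\}$ and $\{3,5,7\}$. These are the classical nontransitive dice: each tends to precede the next, cyclically. As a result a backlog circulates from station 1 to 2 to 3 to 1 with very little loss. While all jobs are admitted, $s\cdot N$ is nearly conserved. While jobs are being rejected, $(s+e)\cdot N$ is nearly conserved. For small $s$ with nearly equal coordinates, one turn therefore multiplies the backlog by about $(s_1+s_2)/(s_1+s_3)$, which can exceed one.

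\section{Workload Model and Proofs of the Theorems}

Stability is often studied by combining state space collapse with a Skorokhod problem; see Zhao, Gurvich and Hasenbein (2023) and the references there. Collapse is usually derived from a fluid model of the particular discipline, as in Bramson (1998). For the instability results we obtain it instead from (\ref{pi}) by a change of measure. This device is borrowed from the theory of hydrodynamic limits (Kipnis, Olla and Varadhan 1989).

\subsection{A Workload Model}

Put $v=s+u$. Let $W_i(t)$ be the total number of visits to station $i$ that the jobs now present have yet to complete. Then
\begin{equation}\label{W}
W(t)=W(0)-\delta\int_0^tv(N(t'))\,dt'+Y(t)+\mathcal M(t).
\end{equation}
Here $Y_j$ is $\mu_j$ times the idle time of station $j$, and $\mathcal M$ is a martingale with bounded jumps and bounded jump rates. Define the matrix
\[
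M_{ij}=\sum_r\alpha_r\,\#\{(k,l):k\le l,\ r_k=j,\ r_l=i\}.
\]
Counting pairs of visits gives $M+M^T=I+\sum_r\alpha_rw_rw_r^T$. Hence $z^TMz\ge\|z\|^2/2$ for all $z$.

\begin{lem}\label{collapse}
For each $\eta>0$ there is $\delta_0>0$, independent of the disciplines, with the following property. Fix $\delta<\delta_0$. Let $N(0)$ be deterministic, and let the initial classes at each station be independent with probabilities $\lambda_k$. Then, with probability tending to one as $n\to\infty$, uniformly in $N(0)$, we have for all $t\ge0$
\begin{gather*}
MN(t)=MN(0)-\delta\int_0^tv(N(t'))\,dt'+Y(t)+\xi(t),\\
|\xi(t)|\le\eta\,\big(|N(0)|+|N(t)|+n+\delta t\big).
\end{gather*}
\end{lem}

\pf{Proof} Let $\pi$ be the measure (\ref{pi}) for $\delta=0$. It is invariant for the uncontrolled chain with unit service rates, which we call the reference chain. It gives mass one to each set $\{N=z\}$. On that set the classes are independent and $W$ has mean $Mz$. In particular the initial law is bounded above by $\pi$.

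Let $B_m=\{|W-MN|>\frac\eta3(|N|+m)\}$. By Hoeffding's inequality, for some $c=c(\eta)>0$,
\[
\pi(B_m)\le\sum_{z\ne0}2J\exp\big(-c(|z|+m)^2/|z|\big)\le C\exp(-2cm).
\]
By invariance, the flux into $B_m$ is at most a constant times $\pi(B_m)$. So the reference chain visits $B_m$ by time $t$ with probability at most $C(1+t)\exp(-2cm)$.

Each transition rate of the controlled chain is $1+O(\delta)$ times the reference rate, and the total rates are bounded. The likelihood ratio on $[0,t]$ therefore has second moment at most $\exp(C\delta^2t)$. By the Cauchy--Schwarz inequality, the controlled chain visits $B_m$ by time $(m+1)/\delta$ with probability at most
\[
\big[C(1+(m+1)/\delta)\exp(C\delta(m+1)-2cm)\big]^{1/2}.
\]
None of the constants depends on the disciplines. If $C\delta<c$, the sum of these bounds over $m\ge n$ tends to zero as $n\to\infty$. Outside the corresponding events, the choice $m=\lfloor n+\delta t\rfloor$ gives $|W(t)-MN(t)|\le\frac\eta3(|N(t)|+n+\delta t)$ for all $t$. Finally, Doob's inequality on dyadic time intervals shows that $\sup_t|\mathcal M(t)|/(n+\delta t)\to0$ in probability. Substitute these bounds in (\ref{W}). \QED

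Let $V(x)$ be the intersection, over $\epsilon>0$, of the closed convex hulls of $\{v(x'):|x'-x|<\epsilon\}$. It equals $\{v(x)\}$ where $v$ is continuous. A \emph{solution of the workload model} is a Lipschitz path $q$ in $\R_+^J$ such that, at almost every time,
\begin{equation}\label{model}
M\dot q=y-\bar v,\qquad \bar v\in V(q),\qquad y\ge0,\qquad q_jy_j=0\ \text{ for all }j.
\end{equation}
Multiplying $M$ by a positive constant only changes the time scale. Statements about derivatives are meant almost everywhere. Since $\dot q_j=0$ where $q_j=0$, we have $y\cdot\dot q=0$, and so
\begin{equation}\label{energy}
\dot q^TM\dot q=-\bar v\cdot\dot q .
\end{equation}

An \emph{$\eta$-solution} is a right-continuous path $q\ge0$ with left limits such that
\[
Mq(t)=Mq(0)-\int_0^t\bar v+Y(t)+\xi(t),\qquad |\xi(t)|\le\eta(1+|q(t)|).
\]
Here $\bar v\in V(q)$, the path $Y$ is continuous and nondecreasing from $0$, and $\int q_j\,dY_j=0$.

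\begin{lem}\label{compact}
Fix $T$. There is $K\ge2$ such that, for small $\eta$, every $\eta$-solution with $|q(0)|\le2$ on an interval of length at most $T$ satisfies $|q|\le K$. For each $\epsilon>0$ and all small $\eta$, every such path on $[0,T]$ is uniformly within $\epsilon$ of a solution.
\end{lem}

\pf{Proof} The matrix $R=M^{-1}$ has a positive definite symmetric part, so it is completely-$\mathcal S$. For such $R$, if $q=f+RY\ge0$ with $Y$ as above, then on any interval the oscillations of $q$ and $Y$ are at most a constant times that of $f$ (Bernard and El Kharroubi 1991; Williams 1998, Theorem 5.1). In our case the oscillations on $[t_1,t_2]$ are therefore at most $C(t_2-t_1)+C\eta(1+\sup|q|)$. This gives $K$.

It also shows that any sequence with $\eta\to0$ has a subsequence along which $(q,Y)$ converges uniformly to a Lipschitz pair. Complementarity passes to the limit. Since $V$ is upper semicontinuous with compact convex values, weak limits of $\bar v$ lie in $V(q)$. So the limit solves (\ref{model}). \QED

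\begin{thm}\label{transfer}
(1) Suppose there are $z\ge0$ with $|z|=1$, $g>1$, $\epsilon>0$ and $T$ with the following property. Every solution on $[0,T]$ with $|q(0)-z|\le2\epsilon$ reaches a point $cz$ with $c\ge g$, and has $|q|\ge1/2$ until then. Then there is $\delta_0>0$ such that the network is transient for all $\delta<\delta_0$ and all class-blind disciplines, and $\liminf|N(t)|/t>0$ with positive probability.

\noindent(2) Suppose that, for some $T$, every solution with $|q(0)|\le2$ has $q(T)=0$. Then under FIFO or PS the network is positive recurrent, with $\bar Q<\infty$, for all small $\delta$.
\end{thm}

\pf{Proof of (1)} We may assume $\epsilon\le1/4$. Start from $N(0)=\lfloor nz\rfloor$ with $n$ large, and work on the event of Lemma \ref{collapse}. Put $t_0=0$, $m_0=n$ and $C_1=1+T/(g-1)$. Suppose that
\begin{equation}\label{ind}
|N(t_k)/m_k-z|\le\epsilon,\qquad n+\delta t_k\le C_1m_k .
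\end{equation}
Then $N(t_k+m_kt/\delta)/m_k$ is a $C\eta$-solution on $[0,T]$, where $C$ depends only on $g$ and $T$. For small $\eta$ it is within $\epsilon$ of a solution. Let that solution reach $cz$ at time $\tau$, and set $t_{k+1}=t_k+m_k\tau/\delta$ and $m_{k+1}=cm_k$. Then (\ref{ind}) holds for $k+1$, because $C_1+T\le C_1g$.

Thus $m_k\to\infty$, and hence $t_k\to\infty$. On $[t_k,t_{k+1}]$ we have
\[
|N(t)|\ge \frac{m_k}4\ge\frac{n+\delta t}{4(C_1+T)} .
\]
Irreducibility gives the claim for every initial state.

\pf{Proof of (2)} For fixed $\delta$, consider the usual fluid limits, in which time and space are divided by the same large factor (Dai 1995). Denote them by hats. They satisfy (\ref{W}) without the martingale and with $v(N)$ replaced by some $\bar v\in V(\hat N)$. They also satisfy the FIFO or PS fluid equations, with service rates and time-varying arrival rates within $O(\delta)$ of the critical ones.

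For the critical fluid equations, Bramson (1996a, 1996b, 1998) proved uniform convergence to equilibrium. (With exponential service, PS has the same class counts as his head-of-the-line proportional processor sharing.) We use the following form of it. There is $C_0\ge1$ such that $|\hat N(0)|\le1$ implies $|\hat N(t)|\le C_0$ for all $t$. Moreover, the level of class $k$ minus $\lambda_k$ times the level of its station tends to zero as $t\to\infty$, uniformly over these solutions. The same then holds for $\hat W-M\hat N$.

Fluid solutions are equi-Lipschitz, and the fluid equations are preserved by shifts, scaling and uniform limits. Let $K$ be as in Lemma \ref{compact}. Given $\eta$, we can therefore fix $\tau$, and then take $\delta$ so small that all fluid limits satisfy
\begin{align*}
|\hat N(0)|\le1/(2C_0)&\ \Longrightarrow\ |\hat N|\le1\text{ on }[0,\tau],\\
|\hat N(t)|\le2K&\ \Longrightarrow\ |(\hat W-M\hat N)(t+\tau)|\le\eta/2 .
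\end{align*}
Let $|\hat N(0)|=1/(2C_0)$. Then $q(t)=\hat N(\tau+t/\delta)$ is an $\eta$-solution until its norm reaches $2K$. For small $\eta$, Lemma \ref{compact} shows that this does not happen by time $T$, and that $|q(T)|\le1/(4C_0)$.

Hence there is $t^*$ such that every fluid limit of initial mass one has mass at most $1/2$ at time $t^*$. Since $|N(t)|-|N(0)|$ is bounded by a Poisson process, for all initial states of large size $n$ we obtain
\[
E|N(nt^*)|^2\le n^2/2,\qquad E\int_0^{nt^*}(1+|N(t)|)\,dt\le Cn^2 .
\]
Summing over successive such intervals shows that the integral of $1+|N|$ up to the hitting time of a fixed finite set has finite mean. This gives positive recurrence and $\bar Q<\infty$. \QED

\subsection{Proofs of Stability}

\pf{Proof of Theorem \ref{T2} (1)} Let $x$ denote the coordinates of $q$ at the controller's stations. Since $u$ is bounded and constant on rays, its potential is $U(x)=u(x)\cdot x\ge0$, up to a constant. Put $\Phi=s\cdot q+U(x)$. Then $\dot\Phi=\bar v\cdot\dot q$. Where $x\ne0$ this holds because $u$ is continuous, and where $x=0$ it holds because $\dot x=0$. By (\ref{energy}), $\dot\Phi\le-\|\dot q\|^2/2$.

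If $q\ne0$, some $j$ has $y_j=0$, and so $(M\dot q)_j\le-s_j$. This bounds $\|\dot q\|$ away from zero. Thus $\Phi$ decreases at a rate bounded below while $q\neq0$, and Theorem \ref{transfer} (2) applies. \QED

\pf{Proof of Theorem \ref{T1} (2)} Since $\det M>0$, there are $c_1,c_2>0$ with $c_1M_{11}>c_2M_{21}$ and $c_2M_{22}>c_1M_{12}$. If $q\ne0$, then $\max_jc_j(Mq)_j$ is attained only at indices with $q_j>0$. At such an index the derivative is at most $-c_js_j$. Theorem \ref{transfer} (2) applies again. \QED

\subsection{Proofs of Instability}

Both proofs use a group of stations around which a backlog circulates. Let $H\ge3$ be odd and $L,b>0$. Define
\[
M^0_{ih}=L+b\sin\frac{2\pi(i-h)}H,\qquad i,h\in\mathbb Z/H\mathbb Z .
\]
We call these $H$ stations a \emph{wheel}. Its \emph{rim} is the set of nonnegative vectors supported on some pair $\{h,h+1\}$.

\begin{lem}\label{wheel}
There are $\epsilon_0,C>0$, depending only on $M^0$, with the following property. Let $q\ge0$ be a nonvanishing Lipschitz path with
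\[
M^0\dot q=y-\ell(t)(e+\xi(t)),\qquad y\ge0,\quad q_hy_h=0,
\]
where $\ell\ge\ell_0>0$ and $|\xi|\le\epsilon\le\epsilon_0$. Then $q$ reaches the rim by time $C\,{\rm dist}(q(0),{\rm rim})/\ell_0$, and stays there. From then on, at almost every time exactly two coordinates $h,h+1$ are positive, and
\[
\dot q=\frac{\ell}{b\sin(2\pi/H)}\big(e^{h+1}-e^h+O(\epsilon)\big).
\]
\end{lem}

\pf{Proof} Let $\zeta_h$ be the unit vector in the plane at angle $2\pi h/H$. Put $n=|q|$ and $Z=\sum_hq_h\zeta_h$. At a given time consider the affine function
\[
\phi(\zeta)=L\dot n+\ell+b\det(\dot Z,\zeta).
\]
The equation says that $\phi(\zeta_i)=y_i-\ell\xi_i$. So $\phi(\zeta_i)\ge-\epsilon\ell$ for all $i$, and $|\phi(\zeta_i)|\le\epsilon\ell$ when $q_i>0$. Below, $\approx$ means equality up to $O(\epsilon\ell)$.

If only $q_h$ is positive, then $\dot Z=\dot n\zeta_h$ and $\dot n\approx-\ell/L$. This gives $\phi(\zeta_{h+1})\approx-(b\ell/L)\sin(2\pi/H)$, which is impossible for small $\epsilon$.

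Suppose exactly $q_h$ and $q_k$ are positive. Put $\omega=b\det(\zeta_h,\zeta_k)$, which is nonzero because $H$ is odd. Then
\[
\phi(\zeta_k)=L\dot n+\ell+\omega\dot q_h,\qquad \phi(\zeta_h)=L\dot n+\ell-\omega\dot q_k .
\]
Subtracting gives $\dot n\approx0$, and then $\dot q_k\approx-\dot q_h\approx\ell/\omega$. Also $\phi/\ell$ is close to the affine function that equals one at the origin and vanishes at $\zeta_h$ and $\zeta_k$. That function is negative at some $\zeta_i$ unless $h$ and $k$ are adjacent. So they are adjacent.

If three or more coordinates are positive, then $\phi\approx0$ at three non-collinear points. Hence $\dot Z\approx0$ and $\dot n\approx-\ell/L$.

Let $\|\cdot\|_P$ be the gauge of the polygon with vertices $\zeta_h$. The function $n-\|Z\|_P$ is nonnegative and Lipschitz in $q$, and it vanishes exactly on the rim. Where it is positive only the last case can occur, so its derivative is at most $-\ell/(2L)$. The lemma follows. \QED

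\pf{Proof of Theorem \ref{T1} (1)} In (\ref{route}), five of the nine pairs formed by a block of station $j$ and a block of station $j+1$ have the block of $j$ first. Hence
\[
\frac6aM=M^0+\frac3aI,\qquad M^0=\begin{pmatrix}9&8&10\\10&9&8\\8&10&9\end{pmatrix},
\]
and $M^0$ is a wheel with $H=3$. We rescale time to remove the factor $6/a$.

Take $s=\sigma(\theta,\theta^2,1)$ with $\theta>1$ close to one. Then $\bar v=s+fe$ with $0\le f\le1$. We have $f=1$ where $q_1>\max(q_2,q_3)$, and $f=0$ where $q_1<\max(q_2,q_3)$. Put $\ell=\sigma+f$. The principal minors of $M^0$ are $9$, $1$ and $81$. So, for large $a$, the rows of (\ref{model}) with $q_j>0$ give $|\dot q|\le C\ell$. Lemma \ref{wheel} therefore applies with $\ell_0=\sigma$ and $\epsilon=O(\theta-1)+O(1/a)$, uniformly in $\sigma$.

Solutions thus run around the rim. While $q_j$ and $q_{j+1}$ are positive, rows $j$ and $j+1$ determine the velocity. As $a\to\infty$,
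\[
\frac{\dot q_{j+1}}{-\dot q_j}\to G\Big(\frac{\bar v_{j+1}}{\bar v_j}\Big),\qquad G(t)=\frac{10-9t}{9-8t}.
\]
Follow one turn from $e^2$ in the limit $a\to\infty$, $\sigma\to0$. In this limit the ratio is $G(1)=1$ whenever $f=1$. Write $g_0=G(\theta)$.
\begin{itemize}
\item From station 2 to station 3 we have $f=0$, and the mass is multiplied by $G(\theta^{-2})$.
\item From 3 to 1 the ratio is $g_0$ until $q_1=q_3$, and is $1$ afterwards. The mass is multiplied by $2g_0/(1+g_0)$.
\item From 1 to 2 the ratio is $1$ until $q_1=q_2$, and is $g_0$ afterwards. The mass is multiplied by $(1+g_0)/2$.
\end{itemize}
The product is $G(\theta^{-2})G(\theta)$. Since $G'(1)=-1$, this product has value $1$ and derivative $1$ at $\theta=1$. Fix $\theta>1$ close enough to one, and then take $\sigma$ small and $a$ large. One turn then multiplies the mass by a factor greater than one, and the mass stays above $3/4$ throughout.

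By Lemma \ref{wheel}, a solution that starts near $e^2$ joins the rim near $e^2$. After one turn it is on the ray through $e^2$, with nearly the same gain. Theorem \ref{transfer} (1) applies. \QED

For Theorem \ref{T2} (2) we couple a large wheel to the controller's stations. The wheel drives their queues around a loop along which $u$ has negative circulation, and by (\ref{energy}) it gains mass in return. The first lemma below builds the coupling. Its idea goes back to McGarvey's (1953) construction of voting paradoxes. The second lemma chooses the driving force.

\begin{lem}\label{realize}
Fix a controller, a set of $J$ stations containing its stations, and a skew-symmetric $J\times J$ matrix $A$. Let $L$ be large enough. Then for every diagonal $\Delta\ge0$, the matrix $Lee^T+A+\Delta$ is a limit of positive multiples of matrices $M$ of hosts on these stations.
\end{lem}

\pf{Proof} Give an ordering $o=(o_1,\dots,o_J)$ of the stations the weight
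\[
P(o)=\frac1{J!}\Big(1+\frac J{2L}\sum_{k=1}^{J-1}A_{o_{k+1}o_k}\Big).
\]
For large $L$ this is a positive probability distribution. Swapping two adjacent stations changes the sign of their term, and preserves the order of every other pair. Under the uniform law, $j$ immediately precedes $i$ with probability $1/J$. Hence $P(j\text{ precedes }i)=\frac12+A_{ij}/(2L)$.

Choose $c>0$ so that the controller's routes bring load less than $1-c$ to each station. For each $o$, add the route $o_1^a\cdots o_J^a$ with rate $cP(o)/a$. These routes bring load $c$ to each station. As $a\to\infty$ they contribute $\frac{ca}{2L}(Lee^T+A)+O(1)$ to $M$.

Let $l_j>0$ be the load still missing at station $j$. Supply it by the route $j^k$ with rate $l_j/k$, where $k=1+\lfloor ca\Delta_{jj}/(Ll_j)\rfloor$. This adds $l_j(k+1)/2=\frac{ca}{2L}\Delta_{jj}+O(1)$ to $M_{jj}$. The controller's routes contribute $O(1)$. Let $a\to\infty$. \QED

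\begin{lem}\label{force}
Suppose $u$ is not a gradient field. There are $D>0$, an odd $H\ge3$ and $\beta:[0,1)\to\R^d$ with the following properties. The function $\beta$ equals a constant $\beta_h$ on each $[\frac{h-1}H,\frac hH)$, its integral is $-e$, and $\beta\le-e$ on $[\frac13,1)$. Let $x\ge0$ be any Lipschitz path with
\begin{equation}\label{follow}
D\dot x=\beta-\bar u+y,\qquad x(0)=0,\quad y\ge0,\quad x_jy_j=0,
\end{equation}
where $\bar u=u(x)$ if $x\ne0$ and $\bar u\in[0,1]^d$ otherwise. Then $x(2/3)=0$ and $\int_0^1\beta\cdot\dot x\,dt\le-1$.
\end{lem}

\pf{Proof} There is a closed polygon in $(0,\infty)^d$ with $\oint u\cdot dx=-\chi<0$. By scaling we may assume that it starts at a point $z$ with $|z|=1$. The Lipschitz assumption gives $\Lambda$ such that $|\bar u-u(x')|\le\Lambda|x-x'|/|x'|$ whenever $x'\ne0$ and $\bar u$ is allowed at $x$. Fix a power of three $B>\Lambda$ with $Bz>e$. For an integer $m\ge3$, let $D\le m^{-2}$ be a power of $1/3$, and put $t_1=D/B$.

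On $[0,t_1)$ take $\beta=u(z)+Bz$. All coordinates of $x$ then increase strictly, so $y=0$. The error $\psi(t)=|x(t)-Btz/D|$ satisfies $\dot\psi\le(\Lambda/B)\psi/t$. The finite number $\sup_t\psi(t)/t$ is thus at most $\Lambda/B$ times itself, and so it is zero. Hence $x(t_1)=z$, and this interval contributes at most $1+B$ to $\int\beta\cdot\dot x$.

On $[t_1,1/3]$ let $\Gamma(t)$ run $m$ times around the polygon at constant speed. Let $H$ be a large power of three, and let $\beta$ be the average of $u(\Gamma)+D\dot\Gamma$ over each interval of the grid of mesh $1/H$. As $H\to\infty$, these averages converge boundedly and in $L^1$. By Gronwall's inequality, $x\to\Gamma$ uniformly, and then $\dot x\to\dot\Gamma$ in $L^1$. So for large $H$ we have $|x(1/3)|\le2$, and this interval contributes at most
\[
-m\chi+D\int\|\dot\Gamma\|^2dt+1\le-m\chi+C,
\]
where $C$ does not depend on $m$.

On $[1/3,1)$ take $\beta=-\frac32(e+\int_0^{1/3}\beta)$, so that the total integral is $-e$. Since $\int_0^{1/3}\beta=t_1u(z)+Dz+\int u(\Gamma)\,dt$ lies between $0$ and $e$, we have $-3e\le\beta\le-\frac32e$ here. Each positive coordinate of $x$ decreases at rate at least $3/(2D)$. So $x=0$ from time $2/3$ on, and this interval contributes at most $6$. Taking $m$ large completes the proof. \QED

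\pf{Proof of Theorem \ref{T2} (2)} Take $D,H,\beta$ from Lemma \ref{force}, and add $H$ new stations to the controller. Since $\sum_h(e+\beta_h)=0$, there are vectors $c_h\in\R^d$, indexed modulo $H$, with
\[
H(c_{h+1}-c_h)=-e-\beta_h .
\]
Define a skew-symmetric matrix $A$ as follows. Between new stations put $A_{ih}=b\sin(2\pi(i-h)/H)$, where $b\sin(2\pi/H)=1/H$. For a controller station $j$ and a new station $h$ put $A_{jh}=-A_{hj}=(c_h)_j$. The other entries are zero. Fix $L$ as in Lemma \ref{realize}.

Let $\kappa>0$ be small. The constants below do not depend on $\kappa$. Let $\Pi$ be the projection on the controller's coordinates. Apply Lemma \ref{realize} with $\Delta=(D/\kappa)\Pi+\kappa^2I$. This gives a host for which, after a change of time scale,
\[
M=Lee^T+A+(D/\kappa)\Pi+E,\qquad \|E\|\le2\kappa^2,\qquad z^TEz\ge\tfrac12\kappa^2\|z\|^2 .
\]
Take $s=e$. Write a solution as $q=(q^w,\kappa x)$, where $q^w$ collects the new coordinates, and put $n=|q|$. Identity (\ref{energy}) reads
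\begin{equation}\label{en2}
L\dot n^2+\kappa D\|\dot x\|^2+\dot q^TE\dot q=-\dot n-\kappa\,\bar u\cdot\dot x .
\end{equation}
The right side is at most $\frac12L\dot n^2+\frac12\kappa D\|\dot x\|^2+C$. Therefore
\[
\kappa|\dot x|=O(\sqrt\kappa),\qquad |\dot q|=O(1/\kappa),\qquad |E\dot q|=O(\kappa).
\]
By the rows of (\ref{model}) for the new stations, Lemma \ref{wheel} applies to $q^w$ with $\ell=1$ and $\epsilon=O(\sqrt\kappa)$.

Let $e^1$ refer to the first new station, and let $|q(0)-e^1|\le\kappa^4$. Then $q^w$ reaches the rim in time $O(\kappa^4)$, at which moment $q=e^1+O(\kappa^3)$. Restart the clock there. The wheel completes a turn, ending on the ray through $e^1$, at a time $\tau=1+O(\sqrt\kappa)$. During $[\frac{h-1}H,\frac hH]$, up to errors $O(\sqrt\kappa)$ in the endpoints, we have $\dot q^w=H(e^{h+1}-e^h)+O(\sqrt\kappa)$. In particular $\dot n=O(\sqrt\kappa)$, and so $n\ge1/2$. In that period the rows of (\ref{model}) for the controller's stations give
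\begin{equation}\label{rows}
D\dot x=\beta_h-\bar u+y+O(\sqrt\kappa).
\end{equation}
For each $j$, either $\dot x_j=0$ or $y_j=0$. So $\dot x$, and hence $\dot q$, is bounded uniformly in $\kappa$. Now (\ref{en2}) and (\ref{rows}) yield
\[
\dot n(1+L\dot n)=-\kappa(D\dot x+\bar u)\cdot\dot x+O(\kappa^2)=-\kappa\,\beta_h\cdot\dot x+O(\kappa^{3/2}).
\]
Since $\dot n=O(\sqrt\kappa)$, integration gives
\begin{equation}\label{gain}
n(\tau)=1-\kappa\int_0^1\beta\cdot\dot x\,dt+O(\kappa^{3/2}).
\end{equation}

As $\kappa\to0$ the paths $x$ are equi-Lipschitz, and by (\ref{rows}) every limit point solves (\ref{follow}). The integral in (\ref{gain}) is a fixed linear combination of the values $x(h/H)$. So Lemma \ref{force} shows that, uniformly over solutions, this integral is at most $-1+o(1)$ and $x(2/3)=o(1)$. After time $2/3$, each positive coordinate of $x$ decreases at rate at least $1/(2D)$, by (\ref{rows}). For small $\kappa$ we conclude that $x(\tau)=0$ and
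\[
q(\tau)=c\,e^1\quad\text{with}\quad c\ge1+\kappa/2 .
\]
Fix such a $\kappa$ and apply Theorem \ref{transfer} (1). \QED

\section{Discussion and Concluding Remark}

Once admission depends on the queues, the paradox needs neither priorities nor class-dependent service rates. In our examples no change of class-blind discipline removes it. For the controllers of Theorem \ref{T2}, it can be detected from the rule alone, by testing whether $u$ is a gradient. Under FIFO or PS, choosing $u$ to be a gradient is a remedy for small $\delta$.

Three questions remain open. First, our rules depend on ratios of queue lengths. A fixed threshold acts at stations that are empty on the scale of (\ref{model}), so its effect needs a finer analysis. Second, our loads are close to one, and we do not know whether a PS network can be destabilized at arbitrarily low load. Third, the stability results use Bramson's convergence theorems for FIFO and PS. We have not proved them for other class-blind disciplines.

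\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Andrews, M. (2004). Instability of FIFO in session-oriented networks. \emph{J. Algorithms} 50, 232--245.
\item Andrews, M. (2009). Instability of FIFO in the permanent sessions model at arbitrarily small network loads. \emph{ACM Trans. Algorithms} 5(3).
\item Andrews, M. and Slivkins, A. (2006). Oscillations with TCP-like flow control in networks of queues. \emph{IEEE INFOCOM}; arXiv:0812.1321.
\item Baskett, F., Chandy, K. M., Muntz, R. R. and Palacios, F. G. (1975). Open, closed, and mixed networks of queues with different classes of customers. \emph{J. ACM} 22, 248--260.
\item Bernard, A. and El Kharroubi, A. (1991). R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\R^n$. \emph{Stochastics Stochastics Rep.} 34, 149--167.
\item Bramson, M. (1996a). Convergence to equilibria for fluid models of FIFO queueing networks. \emph{Queueing Systems} 22, 5--45.
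\item Bramson, M. (1996b). Convergence to equilibria for fluid models of head-of-the-line proportional processor sharing queueing networks. \emph{Queueing Systems} 23, 1--26.
\item Bramson, M. (1998). State space collapse with application to heavy traffic limits for multiclass queueing networks. \emph{Queueing Systems} 30, 89--148.
\item Bramson, M. (2021). Instability of LIFO queueing networks. arXiv:2105.00608.
\item Comte, C. and Moyal, P. (2025). Admission control of quasi-reversible queueing systems: optimization and reinforcement learning. arXiv:2505.16353.
\item Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. \emph{Ann. Appl. Probab.} 5, 49--77.
\item Dumas, V. (1997). A multiclass network with non-linear, non-convex, non-monotonic stability conditions. \emph{Queueing Systems} 25, 1--43.
\item Kelly, F. P. (1979). \emph{Reversibility and Stochastic Networks}. Wiley.
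\item Kipnis, C., Olla, S. and Varadhan, S. R. S. (1989). Hydrodynamics and large deviation for simple exclusion processes. \emph{Comm. Pure Appl. Math.} 42, 115--137.
\item McGarvey, D. C. (1953). A theorem on the construction of voting paradoxes. \emph{Econometrica} 21, 608--610.
\item Williams, R. J. (1998). An invariance principle for semimartingale reflecting Brownian motions in an orthant. \emph{Queueing Systems} 30, 5--25.
\item Ye, H.-Q. (2006). A paradox for admission control of multiclass queueing network with differentiated service. arXiv:math/0610784.
\item Zhao, F., Gurvich, I. and Hasenbein, J. (2023). A hierarchical approach to robust stability of multiclass queueing networks. arXiv:2303.17746.
\end{list}

\end{document}
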